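# Anonymizing Set-Valued Data by Deletions Alone: A Tight Threshold for Short Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Motwani and Nabar showed that set-valued data can be $k$-anonymized within a constant factor of the minimum number of changes, provided items may be both added and deleted. We show that this guarantee is lost when only deletions are permitted. For records of at most $w$ items we give a polynomial-time $O(w\log k)$-approximation. For every $\varepsilon>0$, every sufficiently large fixed $k$ and every $5\le w\le k^{1/3-\varepsilon}$, we prove that this ratio is optimal up to a factor depending only on $\varepsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For records of unrestricted size we give an $O(\sqrt k\log^2k)$-approximation that runs in polynomial time for each fixed $k$.

## 1. Introduction

Suppose a retailer wishes to release its customers' baskets, or a search engine the keywords in its users' sessions. Motwani and Nabar [17] proposed editing such records until each coincides with at least $k-1$ others, and gave an $O(1)$-approximation for minimizing the number of edits. Their algorithm both deletes and adds items. In their case study, a user's search for pine straw acquires the keyword "mulch", which does not occur in her original thread.

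A publisher may be unwilling to attribute to people things they never bought or typed. Motwani and Nabar remark that some applications may call for only deletions or only additions, but they do not pursue these versions. They also stress that their algorithms scale with the maximum record size $w$, which is the natural parameter for sparse data. The threads in their experiments have 2.55 keywords on average.

We ask how much of their guarantee survives when only deletions are allowed. Our contributions are as follows.

- In Section 4 we give a polynomial-time $O(w\log k)$-approximation. We also give an $O(\sqrt k\log^2k)$-approximation for records of any size, with running time $n^{O(k)}$ times a polynomial.
- In Section 5 we prove our main result, a matching lower bound of $\Omega_\varepsilon(w\log k)$. It holds for every sufficiently large fixed $k$ and all $5\le w\le k^{1/3-\varepsilon}$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. In this range the best possible ratio is therefore $\Theta_\varepsilon(w\log k)$.

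Under the same assumption, no ratio independent of $k$ is possible even for records of five items. For unrestricted records and large fixed $k$, neither one-sided version admits ratio $k^{1/3-\varepsilon}$. Both are thus much harder than classical suppression, which has an $O(\log k)$-approximation for fixed $k$.

## 2. Related Work

Most theoretical work on $k$-anonymity concerns tables in which cells are replaced by stars. Meyerson and Williams [16] proved this problem NP-hard. It has a polynomial-time $O(k)$-approximation [1] and $O(\log k)$-approximations that take time exponential in $k$ [10, 19]. It is APX-hard for binary tables and $k=3$ [4]. Writing each row as a set of (column, value) pairs turns suppression into our problem, and the resulting APX-hardness is the strongest published lower bound that we know of for deletions.

The two problems differ in what they charge. Starring a column of a binary table costs one unit in every row of the group. Deleting an item costs one unit only in the records that contain it.

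Epasto, Esfandiari, Mirrokni and Muñoz Medina [8] consider exactly the deletion-only releases studied here. They measure quality by Jaccard similarity and design algorithms for a relaxation that permits some additions. Their discussion quotes the $O(\log k)$ guarantee for suppression. Our lower bound shows that this guarantee does not extend to the number of deleted items, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Our reduction builds on several known ideas:

- Lund and Yannakakis's set cover gadget [14], used with bounded set sizes as in Trevisan [23];
- the encoding of two-prover games by fixed-charge flows [5, 9];
- the noisy long code test [11];
- random sparsification of games [13, 15].

The new steps are to simulate a fixed-charge flow with short records, to make the factors $w$ and $\log k$ multiply, and to chain several games so that this remains possible up to $w=k^{1/3-\varepsilon}$. Our algorithms use the greedy method for submodular covering [3, 24]. The choice of hubs and the repair of underfull clusters in Section 4 follow Svitkina's treatment of lower-bounded facility location [22].

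## 3. Definitions

A dataset is a list $S_1,\dots,S_n$ of non-empty sets of items, called records, with $n\ge k\ge2$. We write $w$ for an upper bound on the record sizes.

**Definition 1 ($k$-Anonymization by Deletions).** Choose an *output* $S_i'\subseteq S_i$ for every $i$, so that each output occurs at least $k$ times and $\sum_i|S_i\setminus S_i'|$ is minimized. Outputs may be empty. The minimum is denoted OPT.

A *group* is the collection of records with a given output. We say that a record is *cut* to its output. The additions-only problem requires $S_i'\supseteq S_i$ instead. Complementing every record within the universe converts each problem into the other, although it does not preserve $w$.

**Example 1.** Take $k-1$ copies of $\{a,b\}$ and one copy of $\{a\}$. One addition anonymizes this dataset, but $k-1$ deletions are needed.

The algorithm of [17] gives an $O(k)$-approximation for deletions. Split its groups into parts of size between $k$ and $2k-1$, and cut each part to its intersection. Any item removed from a part had been edited in at least one member, so the cost grows by a factor less than $2k$.

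## 4. Approximation Algorithms

Both of our algorithms reduce to the following problem.

**Definition 2 (Seating).** We are given records and *hubs*. Hub $v$ has $k$ seats and a closing price $c_v>0$. Seating record $i$ at $v$ has price $p(i,v)\in[0,\infty]$. Close some hubs and fill every seat of the others, using each record at most once, at minimum total price.

**Proposition 1.** *Seating has a polynomial-time $(1+\ln k)$-approximation.*

*Proof.* For a set $X$ of hubs, let $\Phi(X)$ be the minimum price of a partial seating in which an empty seat at $v$ costs $c_v$ if $v\notin X$ and nothing if $v\in X$. Closing $X$ and all hubs with empty seats gives a solution of price at most $c(X)+\Phi(X)$, where $c(X)=\sum_{v\in X}c_v$.

Putting $v$ into $X$ amounts to supplying $k$ dummy records that can sit only at $v$, for free. The value of a maximum-weight bipartite matching is a submodular function of the available vertices on one side [21]. Hence $\Phi$ is nonincreasing and supermodular.

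Let $X^*$ be the hubs closed by an optimal solution, and put $c^*=c(X^*)$ and $\Phi^*=\Phi(X^*)$. The optimum is at least $c^*+\Phi^*$, and $\Phi(\emptyset)\le\Phi^*+kc^*$.

Start from $X=\emptyset$. While some hub has gain $\Phi(X)-\Phi(X\cup\{v\})>c_v$, add the hub with the largest ratio of gain to price. By supermodularity, the gains of the hubs in $X^*$ always sum to at least $\Phi(X)-\Phi^*$.

Let $\psi(u)=1$ for $u\le\Phi^*+c^*$, and $\psi(u)=c^*/(u-\Phi^*)$ otherwise. A step that lowers $\Phi$ from $u$ to $u'$ costs at most $(u-u')\psi(u)\le\int_{u'}^u\psi$. At termination $\Phi(X)\le\Phi^*+c^*$. Therefore
$$c(X)+\Phi(X)\le\int_0^{\Phi^*+kc^*}\psi=\Phi^*+(1+\ln k)c^*.\qquad\blacksquare$$

**Theorem 1.** *$k$-anonymization by deletions has an $O(w\log k)$-approximation that runs in time polynomial in the input size, with $k$ and $w$ part of the input.*

*Proof.* We run two procedures and return the better feasible result.

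The first is exact when $\mathrm{OPT}<k/2$. In that case every optimal group has more than $k/2$ unchanged members, and every record of multiplicity above $k/2$ has an unchanged copy. So the optimal outputs are precisely the records of multiplicity above $k/2$. Assigning the records to these outputs, at least $k$ to each, is a minimum-cost flow problem.

The second procedure makes each distinct record $v$ a hub, with $c_v$ equal to its multiplicity. Set $p(i,v)=0$ if $S_i=v$, $p(i,v)=1$ if $S_i\supsetneq v$, and $p(i,v)=\infty$ otherwise. Given an optimal anonymization, close the hubs that are not outputs and fill the others from their groups. This seating has price at most $2\,\mathrm{OPT}$.

Now apply Proposition 1. Cut seated records to their hubs, leave unseated copies of open hubs unchanged, and empty all other records. The number of changed records is at most the price of the seating.

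If between $1$ and $k-1$ records were emptied, take another group. Empty all of it if it has fewer than $2k$ members, and otherwise empty $k$ of them. The result is feasible and costs at most $w\bigl(2(1+\ln k)\mathrm{OPT}+2k\bigr)$, which is $O(w\log k)\,\mathrm{OPT}$ when $\mathrm{OPT}\ge k/2$. $\blacksquare$

For long records, a different choice of hubs does better.

**Theorem 2.** *$k$-anonymization by deletions, and hence also by additions, has an $O(\sqrt k\log^2k)$-approximation that runs in time $n^{O(k)}$ times a polynomial in the input size.*

*Proof.* Let $d$ be the Hamming distance between sets. For a collection $G$ of records, let $K_G$ be their intersection and $\mathrm{cost}(G)=\sum_{i\in G}d(S_i,K_G)$. An optimal solution can be split into collections of size in $[k,2k)$. Greedy set cover over all collections of these sizes therefore finds a cover of total cost at most $L=(1+\ln 2k)\mathrm{OPT}$.

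*Hubs.* Call the sets $K_G$ of this cover *centers*. Let $y_i\subseteq S_i$ be the nearest center among those of the collections containing $i$. Let $r(c)$ be the least radius around $c$ that contains $y_i$ for at least $2k/3$ indices $i$. For $i\in G$ we have $d(y_i,K_G)\le2d(S_i,K_G)$, so Markov's inequality gives $r(K_G)\le6\,\mathrm{cost}(G)/k$.

Scan the centers by increasing $r$, and make $c$ a hub unless an earlier hub lies within $2r(c)$. Join each center by an edge to its nearest hub. These edges have total length $O(L/k)$.

The *home* $\eta(i)$ of record $i$ is the hub joined to $y_i$, so $\sum_i d(S_i,\eta(i))=O(L)$. Distinct hubs $v,v'$ are more than $2\max(r(v),r(v'))$ apart. Hence every hub is home to at least $2k/3$ records. If there is only one hub, we skip to the last step.

*Seating.* Let $\delta_v$ be the distance from $v$ to the nearest other hub, and set $c_v=k\delta_v$. Set $p(i,v)=0$ if $\eta(i)=v$, and $p(i,v)=d(S_i,v)+k|v\setminus S_i|$ otherwise. We claim that some seating has price $O(\sqrt kL)$.

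For each optimal group $G$, let $v_G$ be the hub nearest to $K_G$, and put $b_G=d(K_G,v_G)$. For $i\in G$ write $v(i)=v_G$. Since $b_G\le d(K_G,S_i)+d(S_i,\eta(i))$ for all $i\in G$, the sums
$$\sum_G|G|b_G,\qquad\sum_id(S_i,v(i)),\qquad\sum_id(\eta(i),v(i))$$
are all $O(L)$.

Close each hub $v$ that is not of the form $v_G$. Its price is at most $\frac32\sum_{i:\,\eta(i)=v}d(\eta(i),v(i))$. For any other hub $v$, choose $k$ members of one group $G$ with $v_G=v$, and suppose $t$ of them have a different home.

- If $t\ge\sqrt k$, close $v$, at price at most $\sqrt k\sum_{i\in G}d(\eta(i),v)$.
- If $t<\sqrt k$, seat them. Since $|v\setminus S_i|\le b_G$, the price is at most $\sum_{i\in G}d(S_i,v)+k^{3/2}b_G$.

This proves the claim. Proposition 1 now finds a seating of price $P=O(\sqrt kL\log k)$.

*Groups.* If $i$ is seated at $v\ne\eta(i)$, replace $y_i$ by $S_i\cap v$ and join this set to $v$. Join every closed hub to the nearest other hub. We say that a component of the resulting graph *carries* record $i$ if it contains $y_i$.

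A component that carries fewer than $k$ records has no open hub, so it has at least two hubs. It is home to at least $4k/3$ records, of which more than $k/3$ are seated elsewhere. Add the shortest edge from the home of such a record to the hub where it sits. The length of this edge is at most $3/k$ times the sum of $d(S_i,\eta(i))+d(S_i,v)$ over those records, where $v$ is the hub at which $i$ sits.

Every component now carries at least $k$ records. All edges together have length $O((L+P)/k)$, and $\sum_id(S_i,y_i)=O(L+P)$.

Finally, list the records of each component along a walk around a spanning tree, and divide the list into blocks of size in $[k,2k)$. Cut each block to the intersection of its sets $y_i$. Record $i$ loses at most $d(S_i,y_i)$ items plus the length of the stretch of walk spanned by its block. The total is $O(L+P)$. $\blacksquare$

## 5. Hardness of Approximation

The hard dataset consists of nearly complete groups, called *sites*, and records that can pass from one site to another, called *tokens*. A site that gives up tokens must replace them or be dissolved. Shortages therefore travel through the dataset like a flow.

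The shortages start at the elements of a set cover instance and move to the sets. In the YES case, a few sets pass them on through a chain of games, deleting $O(1)$ items per record. In the NO case the chain is blocked. Then $\Omega(\log k)$ times as many sites must be dissolved, at $\Omega(w)$ deletions per record.

### 5.1 Starting Points

A *game* is a bipartite multigraph $(U,V,E)$ with a map $\pi_e$ from left labels to right labels on each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The *value* is the largest fraction of edges that a labeling satisfies. We use three published results.

**Fact 1** (PCP theorem and parallel repetition [2, 20]). For every $t\ge1$, it is NP-hard to distinguish value $1$ from value at most $2^{-t}$ in games on regular graphs whose degree and alphabets have size $2^{O(t)}$.

**Fact 2** (2-to-1 theorem with imperfect completeness [6, 12]). For every $\tau>0$ there is $p$ such that it is NP-hard to distinguish value at least $1-\tau$ from value at most $\tau$ in games whose maps $\pi_e:[2p]\to[p]$ are exactly 2-to-1.

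**Fact 3** ([7, Theorem 3.1] with Gaussian hypercontractivity [18]). Fix $q\ge2$, $\rho\in(0,1)$ and $\beta>0$. There are $d$ and $\delta>0$ such that the following holds in every dimension $p$. Let $\xi$ be uniform in $\mathbb Z_q^p$. Form $\zeta$ by independently keeping each coordinate of $\xi$ with probability $\rho$ and resampling it otherwise. If no coordinate has degree-$d$ influence at least $\delta$ on both of $f,f':\mathbb Z_q^p\to[0,1]$, then
$$\mathbb E[f(\xi)f'(\zeta)]\le(\mathbb Ef\cdot\mathbb Ef')^{1/(1+\rho)}+\beta.$$
Moreover, the degree-$d$ influences of a $[0,1]$-valued function sum to at most $d$.

The first proposition is the reduction of [14], with its parameters recorded.

**Proposition 2.** *There is $c_0>0$ such that the following holds for every large integer $g$. Consider set cover instances whose sets are arranged in $\nu$ bundles of at most $g$ sets, with at most $g$ elements per set and at most $g\nu$ elements in all, each lying in some set. It is NP-hard to distinguish these cases:*

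- *YES: some choice of one set per bundle is a cover.*
- *NO: every cover has more than $c_0\nu\log g$ sets.*

*Proof.* Take a game from Fact 1, with $\nu$ vertices. Choose a set $\Omega$ of size $2^{O(t)}$ with a subset $\Omega_b$ for each right label $b$. We require that any cover of $\Omega$ by at most $t$ of these subsets and their complements contains both $\Omega_b$ and its complement for some $b$. Random subsets have this property by a union bound.

The elements are the pairs $(e,\omega)\in E\times\Omega$, and each vertex is a bundle. The set $(v,b)$ contains the pairs with $e\ni v$ and $\omega\in\Omega_b$. The set $(u,a)$ contains the pairs with $e\ni u$ and $\omega\notin\Omega_{\pi_e(a)}$. A satisfying labeling gives a cover with one set per bundle.

In a cover with at most $t\nu/8$ sets, at most $\nu/4$ vertices have more than $t/2$ chosen sets. At least half the edges avoid these vertices, and each such edge has a consistent pair of chosen labels. Picking a random chosen label at each vertex satisfies an expected fraction at least $2/t^2>2^{-t}$ of the edges, which is impossible in the NO case. Taking $t=\Theta(\log g)$ meets the size bounds. $\blacksquare$

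The second proposition bounds how often two lists of labels can agree. Its bound is linear in the average size of the right-hand lists, however unevenly these are distributed.

**Proposition 3.** *Fix integers $q\ge2$ and $1/\rho\ge2$, and fix $\gamma>0$. For games whose maps are permutations of $[q]$, it is NP-hard to distinguish these cases:*

- *YES: there is a labeling such that, for all but a $\gamma$ fraction of edges $e$, at least a $\rho/4$ fraction of the edges at the left endpoint of $e$ are satisfied.*
- *NO: for every $r\ge1$, every $x:U\times[q]\to[0,1]$ with $\sum_ax(u,a)\le r$ for all $u$, and every $y:V\times[q]\to[0,1]$,*
$$\mathbb E_{e=(u,v)}\sum_ax(u,a)\,y(v,\pi_e(a))\le2r(1+\bar y)\,q^{2\rho-1},\qquad\text{where }\ \bar y=\mathbb E_{e=(u,v)}\sum_by(v,b).$$

*Proof.* Take $d,\delta$ from Fact 3 with $\beta=1/(2q^2)$. Take a game from Fact 2 with $\tau\le\min(\gamma/2,\ \beta\delta^2/d^2)$.

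Identify $[p]\times\{0,1\}$ with $[2p]$. Replace each edge by two edges carrying permutations whose first components equal $\pi_e$ and whose second components are opposite. In the NO case the value remains at most $\tau$. In the YES case each satisfied edge yields one satisfied new edge. By Markov's inequality, for all but a $2\tau$ fraction of edges, the left endpoint has at least a quarter of its edges satisfied.

Now replace each vertex by one vertex for every coset of the constant vectors in $\mathbb Z_q^{2p}$. The labels of a new vertex are the $q$ vectors in its coset. To generate an edge, choose an old edge $(u,v)$ with permutation $\sigma$, and choose $\xi$ uniformly. Independently for each $i$, let $\zeta_{\sigma(i)}=\xi_i$ with probability $\rho$, and let it be uniform otherwise. Join the coset of $\xi$ at $u$ to the coset of $\zeta$ at $v$ by the map $\xi+c\mathbf 1\mapsto\zeta+c\mathbf 1$. Parallel edges represent the probabilities.

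In the YES case, label each coset by its vector that vanishes at the coordinate given by the old label. A new edge is satisfied whenever the old edge is satisfied and that coordinate is kept. This gives the stated property.

In the NO case, $x$ and $y$ define functions $f_u$ and $f'_v$ on $\mathbb Z_q^{2p}$ with $\mathbb Ef_u\le r/q$ and $\mathbb E_e\mathbb Ef'_v=\bar y/q$. By shift invariance, the quantity to be bounded is $q\,\mathbb E[f_u(\xi)f_v'(\zeta)]$.

Each function has at most $d/\delta$ coordinates of degree-$d$ influence at least $\delta$. Labeling each old vertex by a random such coordinate shows that at most a $\tau d^2/\delta^2\le\beta$ fraction of old edges match two of them. Fact 3 applies to the other edges. Jensen's inequality then gives the bound
$$q\,(r\bar y/q^2)^{1/(1+\rho)}+2\beta q\le2r(1+\bar y)q^{2\rho-1}.\qquad\blacksquare$$

We also use standard Chernoff bounds for a sum $Z$ of independent indicators with mean $\mu$. They are $\Pr[Z>2\mu]\le e^{-\mu/3}$, $\Pr[Z<\mu/2]\le e^{-\mu/8}$, and $\Pr[Z\ge s]\le2^{-s}$ for $s\ge6\mu$.

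### 5.2 The Dataset

Fix $0<\varepsilon<1/3$, a sufficiently large $k$, and $5\le w\le k^{1/3-\varepsilon}$. From now on, hidden constants depend only on $\varepsilon$. Put
$$g=\lfloor k^{\varepsilon/5}\rfloor,\qquad M=\lfloor(w-1)/4\rfloor,$$
so that $k\ge M^3g^{15}$. Let $h$ be the least positive integer with $g^h>M$. Then $h=O(1)$ and $g^{h-1}\le M$. Set
$$\rho=\frac1{4h+14},\qquad T=g^3M,\qquad T_j=(16/\rho)^jT,\qquad q_j=Mg^{j+7}.$$
For $j\le h$ we have $T_j=O(T)$ and $q_j<g^{2h+7}$, so $q_j^{2\rho}\le g$. Finally, put $m_j=\lfloor M/g^j\rfloor$ for $0\le j<h$, and $m_h=1$. In all cases $m_j\ge\max(1,M/(2g^j))$.

From a single SAT formula, build a set cover instance by Proposition 2. Also build games with edge sets $E_1,\dots,E_h$ by Proposition 3, using alphabet $[q_j]$ for game $j$ and $\gamma=1/M$.

**Slots.** There are layers $0,\dots,h$. Each has one *slot* for every tuple $z=(i,e_1,\dots,e_h)$, where $i$ is a bundle and $e_j\in E_j$. Let $N$ be the number of slots in a layer. Write $u_j(z)$ and $v_j(z)$ for the endpoints of $e_j$. Each tuple $(e_1,\dots,e_h)$ indexes a separate *copy* of the set cover instance, so there are $N/\nu$ copies.

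**Sites.** Each site $s$ has a set of items $C_s$, its *core*. Items described as private are new.

- Each element of each copy is a site. Its core is a private block of $M$ items.
- A slot $z$ of layer $0$ has a site $(z,A,a)$ for every set $A$ in its bundle and every $a\in[q_1]$. The core is a private block of $M$ items together with one private *key* item.
- A slot $z$ of layer $j$, for $0<j<h$, has two private pools $Q_z$ and $P_z$ of $gm_j$ items each. It has a site $(z,b)$ for every $b\in[q_j]$, with core $B_b\cup P_z$, where $B_b\subseteq Q_z$ is specified below.
- A slot $z$ of layer $h$ has a site $(z,b)$ for every $b\in[q_h]$. Its core is a private block of one item.

For $0<j<h$, choose sets $B_b\subseteq Q_z$ for $b\in[q_j]$. Also choose sets $\Lambda_a\subseteq P_z$ for $a\in[q_{j+1}]$, each of at most $\lambda=3h+8$ items. We require two properties.

**(G1)** $|B_b\setminus B_{b'}|\ge m_j$ whenever $b\neq b'$.

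**(G2)** If $|D|<m_j$, then $\Lambda_a\subseteq D$ for at most $|D|$ labels $a$.

Uniformly random subsets violate (G1) with probability at most $q_j^2e^{-g/32}<1$. If each $\Lambda_a$ consists of $\lambda$ independent samples, then (G2) fails with probability at most
$$\sum_{t\ge0}(gm_j)^t\,q_{j+1}^{t+1}\,g^{-\lambda(t+1)}\le\sum_{t\ge0}g^{-(t+1)}<1.$$
So these sets exist. They have constant size and can be found by exhaustive search.

**Tokens.** A token has an *issuer* and a *holder*, the latter being a site. As a record, it is the union of the holder's core and a *stub* supplied by the issuer.

- Each element site issues $T/g$ tokens to every site $(z,A,a)$ of its copy such that $A$ contains the element. The stub is the element's core.
- Each site $(z,A,a)$ of layer $0$ issues $T_1$ tokens of *level* $1$ and *label* $a$. The stub is its core without the key.
- For $2\le j\le h$, each slot $z$ of layer $j-1$ issues $T_j$ tokens of level $j$ and label $a$, for every $a\in[q_j]$. The stub is $Q_z\cup(P_z\setminus\Lambda_a)$.

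Thus at most $gT_j$ tokens of level $j$ come from any given slot with any given label.

Holders of the last two kinds of tokens are chosen independently at random. For a token of level $j$ and label $a$ from slot $z$, choose a uniform edge $e=(u_j(z),v)$ among the edges of $E_j$ at $u_j(z)$. Then choose a uniform slot $z'$ of layer $j$ subject to
$$v_j(z')=v,\qquad u_i(z')=u_i(z)\ \text{ for all } i>j.$$
The token *lands* in $z'$, and its holder is $(z',\pi_e(a))$. If $z$ is uniform, then so are $e$ and $z'$. Whenever more than $k/2$ tokens land in one slot, we discard all of them.

**Records.** The dataset contains all remaining tokens and $k-T/g$ copies of each element core. For every other site, it contains enough copies of the core to make $k$ records together with the tokens that the site holds. A site of layer $0$ holds at most $T$ tokens, so every site has at least $k/2$ core copies.

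Finally, add one common item $o$ to every record, and include $k$ copies of $\{o\}$. We leave $o$ implicit below. Every record has at most $4M+1\le w$ items, and the construction takes polynomial time for fixed $k$.

There are at most $NM^2g^{12}$ tokens issued by elements, each of size $O(M)$. There are at most $Nq_jgT_j$ tokens of level $j$, each of size $O(Mg^{2-j})$. Hence
$$\text{the total size of all tokens is }O(NM^3g^{13})=O(kN).\tag{1}$$
This estimate explains the layers. Later games need larger alphabets, and their shorter records compensate for the extra tokens.

### 5.3 The YES Case

**Proposition 4.** *If the formula is satisfiable, then $\mathrm{OPT}=O(kN)$ with probability at least $0.9$.*

*Proof.* Fix a cover with one set $A_i$ from each bundle $i$, and labelings $\ell_j$ from Proposition 3. For a slot $z$ of layer $j<h$, put $a(z)=\ell_{j+1}(u_{j+1}(z))$. Each slot has one *active* site. It is $(z,A_i,a(z))$ in layer $0$, where $i$ is the bundle of $z$, and $(z,\ell_j(v_j(z)))$ in layer $j\ge1$.

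The *wanted* tokens of a slot $z$ in layer $j<h$ are its $T_{j+1}$ tokens with label $a(z)$. In layer $0$ we mean those issued by the active site. A wanted token is *good* if its edge is satisfied and it is not discarded. Good tokens are held by active sites.

We say that $z$ *fails* if it has fewer than $2T_j$ good tokens, or if $j\ge1$ and more than $2T_j$ wanted tokens land in it. Three estimates bound the probability of failure.

- For $j\ge1$, the expected number of wanted tokens landing in $z$ is $T_j$. It exceeds $2T_j$ with probability at most $e^{-T/3}$.
- For all but a $1/M$ fraction of slots, the expected number of wanted tokens with satisfied edges is at least $\rho T_{j+1}/4=4T_j$. It falls below $2T_j$ with probability at most $e^{-T/2}$.
- The expected number of tokens landing in any slot is at most $gT_hq_h=O(M^3g^{12})\le k/20$. So any given token is discarded with probability at most $2^{-k/3}$.

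The expected number of failing slots is therefore $O(N/M)$. By Markov's inequality, the actual number is $O(N/M)$ with probability at least $0.9$.

We form the groups as follows.

1. Each element site takes the $T/g$ tokens that it issued to the active site of one chosen set containing it. They are cut to the element's core, which completes its group.
2. The active site $s$ of each non-failing slot $z$ in a layer $j<h$ takes the good tokens of $z$. These tokens, the core copies of $s$, and the untaken tokens held by $s$ are cut to a common output. The output is $C_s$ without its key if $j=0$, and $C_s\setminus\Lambda_{a(z)}$ otherwise. The site loses at most $2T_j$ tokens and gains at least $2T_j$, so its group has at least $k$ members.
3. Inactive sites lose no tokens. The tokens they hold are cut to their cores.
4. All remaining records are cut to $\{o\}$. Apart from the copies of $\{o\}$, they belong to active sites in layer $h$ or in failing slots.

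Tokens cost $O(kN)$ in total, by (1). Core copies cost at most $\lambda k$ per slot in step 2. In step 4 they cost at most $k$ per slot of layer $h$ and $O(kM)$ per failing slot. The total is $O(kN)$. $\blacksquare$

### 5.4 The NO Case

We first show that few tokens connect small sets of labels to small sets of sites. Partition layer $j-1$ into *classes* according to the tuple $(u_j(z),\dots,u_h(z))$. Put $r=8hg^2M$. Given a set $X$ of pairs $(z,a)$, with $z$ in layer $j-1$ and $a\in[q_j]$, call a class *heavy* if it contains more than $r$ pairs of $X$ per slot on average.

**Proposition 5.** *If the formula is unsatisfiable, the following holds with probability at least $0.9$. Let $1\le j\le h$. Let $X$ have at most $gMN$ pairs and no heavy class, and let $Y$ be a set of at most $gMN/m_j$ sites of layer $j$. Then at most $TN/(8hg)$ tokens of level $j$ have their slot and label in $X$ and their holder in $Y$.*

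*Proof.* Fix $j$, $X$ and $Y$, and count tokens before discarding. For each tuple $\theta=(u_{j+1},\dots,u_h)$, let $x_\theta(u,a)$ be the fraction of slots $z$ in class $(u,\theta)$ with $(z,a)\in X$. Among the slots $z'$ of layer $j$ with tuple $\theta$ and $v_j(z')=v$, let $y_\theta(v,b)$ be the fraction with $(z',b)\in Y$.

We have $\sum_ax_\theta(u,a)\le r$. When $\theta$ is taken from a uniform slot, $\mathbb E_\theta\,\bar y_\theta=|Y|/N\le2g^{j+1}$. Applying Proposition 3 for each $\theta$, the expected count is at most
$$gT_jN\cdot2r(1+2g^{j+1})\cdot\frac g{q_j}=O(TN/g^2).$$
The tokens are independent. For large $g$, the count therefore exceeds $TN/(8hg)=g^2MN/(8h)$ with probability at most $2^{-g^2MN/(8h)}$.

Each of $X$ and $Y$ consists of at most $gMN$ out of $q_jN$ possibilities. There are thus $2^{O(gMN\log g)}$ choices of $(j,X,Y)$, and a union bound completes the proof. $\blacksquare$

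**Proposition 6.** *If the formula is unsatisfiable and the conclusion of Proposition 5 holds, then $\mathrm{OPT}>\frac{c_0}{16}kNM\log g$.*

*Proof.* Suppose a solution has cost $W\le\frac{c_0}{16}kNM\log g$. In particular $W\le kNgM/2$.

*Open and closed sites.* Give element sites the threshold $M$, and sites of layer $j$ the threshold $m_j$. A site is *closed* if each of its core copies loses at least the threshold number of items, and *open* otherwise.

For an open site $s$, choose a core copy with the fewest deletions. Let $D_s$ be its deleted items and $G_s$ its group. The core copies of a closed site cost at least $k/2$ times its threshold. Those of an open site cost at least $k|D_s|/2$.

We claim that $G_s$ contains only core copies of $s$, tokens held by $s$, and tokens issued by $s$ or, in a layer $0<j<h$, by its slot. If $s$ has a private block, its output retains an item of that block, and no other record contains this item.

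Now let $s=(z,b)$ lie in a layer $0<j<h$. Its output contains all but fewer than $m_j$ items of $B_b$, and so meets $Q_z$. By (G1), it is not contained in the core of any other site of $z$, nor in a token held by such a site. The only other records that meet $Q_z$ are tokens issued by $z$. This proves the claim. In particular, distinct open sites have distinct groups.

We say that $s$ *takes* the tokens of the last kind that lie in $G_s$. Taking a token of level $1$ requires the key to be in $D_s$. Taking a token of higher level and label $a$ requires $\Lambda_a\subseteq D_s$. By (G2), a site in any layer takes tokens of at most $|D_s|$ different labels.

Let $X_j$ consist of the pairs $(z,a)$ for which a site of slot $z$ takes a token of level $j$ and label $a$. Let $Y_j$ be the closed sites of layer $j$. The cost bounds above give
$$|X_j|\le gMN,\qquad|Y_j|\le gMN/m_j.$$

*Following the shortages.* Since $|G_s|\ge k$, an open element site takes at least $T/g$ tokens. Any other open site takes at least as many tokens as are taken from it.

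Place $T/g$ pebbles on every element site, and process the sites layer by layer. Each open site sends its pebbles along distinct tokens that it takes, to the holders of those tokens. The preceding inequalities make this possible. Each token carries at most one pebble. Sites of layer $h$ take nothing, so every pebble stops at a closed site.

*Many pebbles reach layer 1.* The number of closed sites among the elements and layer $0$ is at most $2W/(kM)\le\frac{c_0}8N\log g$. At least half of the copies therefore have at most $\frac{c_0}4\nu\log g$ such sites.

In one of these copies, call an element *free* if its site is open and every site $(z,A,a)$ with $A$ containing it is open. The other elements can be covered using one set per closed site. There must be at least $\nu$ free elements, since otherwise the instance would have a cover with at most $\frac{c_0}4\nu\log g+\nu\le c_0\nu\log g$ sets.

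The pebbles of a free element pass through layer $0$. Summing over copies,
$$\text{at least }\frac{TN}{2g}\text{ pebbles stop in layers }1,\dots,h.\tag{2}$$

*Few pebbles can stop there.* Fix $j\ge1$. Tokens of level below $j$ preserve $(u_j,\dots,u_h)$. So a pebble that visits a class of layer $j-1$ started in a copy with the same tuple. Each copy has $\nu$ slots per layer and starts with at most $\nu T$ pebbles. A class of $t$ slots is therefore visited by at most $tT$ pebbles.

The classes that are heavy for $X_j$ contain at most $|X_j|/r\le N/(8hg)$ slots. They are visited by at most $TN/(8hg)$ pebbles.

Remove their pairs from $X_j$. Any other pebble that stops in layer $j$ arrives on a token whose slot and label lie in the remaining part of $X_j$, and whose holder lies in $Y_j$. By Proposition 5 there are at most $TN/(8hg)$ such tokens.

Summing over $j$, at most $TN/(4g)$ pebbles stop in layers $1,\dots,h$. This contradicts (2). $\blacksquare$

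Propositions 4–6 give a randomized reduction from SAT with gap $\Omega(M\log g)=\Omega(w\log k)$. We have proved our main result.

**Theorem 3.** *For every $0<\varepsilon<1/3$ there are $c>0$ and $k_0$ with the following property. Fix integers $k\ge k_0$ and $5\le w\le k^{1/3-\varepsilon}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $k$-anonymization by deletions within a factor $c\,w\log k$ on datasets whose records have at most $w$ items.*

By Theorem 1, this bound is tight up to the value of $c$. Applying it with $\varepsilon/2$ and the largest permitted $w$, and complementing records to treat additions, gives the following.

**Corollary 1.** *Fix $0<\varepsilon<1/3$ and a sufficiently large $k$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither $k$-anonymization by deletions nor $k$-anonymization by additions has a polynomial-time $k^{1/3-\varepsilon}$-approximation on records of unrestricted size.*

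## 6. Summary and Future Work

The constant factor of Motwani and Nabar depends on having both operations available. With deletions alone, the best polynomial-time ratio is $\Theta_\varepsilon(w\log k)$ for large fixed $k$ and $5\le w\le k^{1/3-\varepsilon}$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

Theorem 2 shows that this formula cannot continue to $w=k^{1/2+\varepsilon}$. We have not determined where it stops. For unrestricted records and fixed $k$, our results place the exponent of $k$ in the best ratio between $1/3$ and $1/2$. It would also be interesting to derandomize the reduction, and to find the dependence on $w$ when only additions are allowed.
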